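# The Price of Recommending a Sampled Design in Optimistic Expected Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) procedures for continuous simulation optimization usually return a design that they have already simulated. Wang, Xia, Wang and Ng (2026) combine this convention with an optimistic lower-quantile incumbent, and they tune the terminal rule to minimize a regret bound. We ask how good the *best* simulated design is. We prove that, near a nondegenerate minimizer, the search samples a shrinking ellipsoidal shell and leaves its interior empty. For their algorithm with the squared-exponential kernel, on a randomly shifted objective with one minimizer, the best simulated design has optimality gap
$$(1+o(1))\,\frac{d}{\sqrt{8(d+2)}}\;\Lambda\sqrt{v/T}.$$
Here $d$ is the dimension, $T$ the budget, $\Lambda$ the confidence coefficient, and $v$ the floored noise variance at the minimizer. Ranking the sampled designs by upper quantile or by posterior mean attains this value, so no other selection among them does better. Minimizing the posterior mean over the whole domain gives a gap of strictly smaller order. For sufficiently smooth Matérn kernels, the restriction also rules out minimax optimality: on some objectives of bounded norm, every simulated design misses the minimax simple-regret rate by a power of $T$.

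## 1 Introduction

A simulation optimization procedure spends its budget on experiments and then names one design for implementation. Procedures based on stochastic kriging (SK; Ankenman et al. 2010) typically choose it from the designs they have simulated, so that the decision maker has direct evidence about it. The restriction looks harmless, since a good search should spend most of its effort close to the optimum.

Wang et al. (2026) give a finite-budget analysis of EI under this restriction, with unknown heteroscedastic noise. Their algorithm, CertEI, uses a lower posterior quantile as the incumbent and returns the sampled design with the best upper quantile. Its guarantee compares the returned design with one good sampled design. This leaves a prior question open. **How close to optimal is the best design that an optimistic search ever simulates?**

The answer is governed by a repulsion from the optimum. Near a smooth minimizer, the value of the objective is learned much faster than its gradient. The posterior standard deviation therefore rises as one moves away from the minimizer. Under an optimistic incumbent, this rise initially outweighs the rise of the objective. The search keeps a definite distance from the minimizer, although the surrogate locates the minimizer much more accurately than that distance.

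We make three contributions.

1. We determine the distance exactly and show that it is respected at every step after a short initial phase (Theorem 4.2). The result allows estimated heteroscedastic variances and several global minimizers.
2. We obtain the sharp regret of the best sampled design and of the terminal quantile rules. We show that the unrestricted posterior-mean minimizer improves on all of them (Theorem 5.1 and Corollary 6.2).
3. For smooth Matérn kernels, we show that CertEI is polynomially suboptimal in simple regret, even if an oracle selects among its samples (Corollary 6.3).

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 describes where the search samples. Section 5 treats the recommendation, Section 6 specializes to standard kernels, and Section 7 concludes. All proofs are in the Appendix.

## 2 Related Works

### 2.1 Recommendation rules and simple regret

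Posterior-quantile recommendations appear in Picheny et al. (2013), and Jalali et al. (2017) compare several procedures numerically. Wang et al. (2026) prove a simple-regret bound of order $\gamma_T/\sqrt T$ for CertEI, up to logarithms, where $\gamma_T$ is the maximum information gain. They give no lower bound specific to their algorithm.

For the Matérn-$\nu$ kernel, the minimax rate is $T^{-\nu/(2\nu+d)}$ up to logarithms (Scarlett et al. 2017; Vakili et al. 2021). Bubeck et al. (2009) exhibit a conflict between cumulative and simple regret for finitely many arms. Kim et al. (2026) illustrate that the posterior-mean optimizer can be much worse than the best query. We prove the opposite ordering under optimistic search.

### 2.2 Sampling behavior of EI and optimistic algorithms

Asymptotic allocations over finitely many alternatives are known for EI (Ryzhov 2016) and for UCB (Han et al. 2024). The closest work is that of Fan et al. (2025) on LinUCB over the Euclidean unit ball. They show that the design matrix becomes isotropic orthogonally to the optimal action and find its $\sqrt T$ growth constant. That constant reappears in our local limit. Our model is infinite dimensional, so the reduction to a local linear model must be proved. We must also exclude even a single query near the minimizer.

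Wang and Zhang (2023) show that GP-UCB with polynomial optimism has suboptimal *cumulative* regret for Matérn kernels. Such a bound says that many queries are poor, which leaves room for one excellent query. To our knowledge, Corollary 6.3 is the first polynomial suboptimality result for the best query of a noisy optimistic Gaussian process algorithm.

We borrow two proof ideas. Iwazaki (2025) uses the concentration of queries to reduce the realized information gain. Log-determinant potentials for sequential design go back to Wynn (1970).

## 3 Preliminaries

### 3.1 Stochastic kriging and the generic EI procedure

Let $\mathcal X=[0,1]^d$. Let $k$ be a stationary kernel on $\mathbb R^d$ with $k(x,x)=1$ and reproducing kernel Hilbert space $\mathcal H$. We minimize $f$ over $\mathcal X$, where $\|f\|_{\mathcal H}\le B$, and write $\Delta=f-f^\star$ for the optimality gap. A replication at $x$ equals $f(x)$ plus independent $N(0,v(x))$ noise, with $0<v_\star\le v\le V_\star$.

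The procedure of Wang et al. (2026) runs $N=\lfloor T/b\rfloor$ batches of $b$ replications at designs $x_0,\dots,x_{N-1}$. We assume $2\le b=O(\log T)$. Batch $n$ has sample mean $\bar Y_n$ and sample variance $S_n^2$. Given a variance floor $v_0>0$, define
$$w_n=\frac{b}{\max\{v_0,S_n^2\}},\qquad W_n=\sum_{i<n}w_i,\qquad \|g\|_n^2=\|g\|_{\mathcal H}^2+\sum_{i<n}w_ig(x_i)^2 .$$
We call $w_n$ the precision of step $n$. The SK mean $\mu_n$ minimizes $\|g\|_{\mathcal H}^2+\sum_{i<n}w_i(\bar Y_i-g(x_i))^2$. The SK standard deviation and the realized information gain are
$$\sigma_n(x)=\sup_{\|g\|_n\le1}g(x),\qquad \Gamma_n=\frac12\sum_{i<n}\log\bigl(1+w_i\sigma_i^2(x_i)\bigr).$$

The incumbent is $\xi_n=\min_{\mathcal X}(\mu_n-c_n\sigma_n)$, and $x_n$ maximizes the expected improvement over $\xi_n$. Ties are broken by any rule that uses only the data. We compare two recommendations:
$$\hat x\in\arg\min_{x\in\{x_0,\dots,x_{N-1}\}}\{\mu_N(x)+d_T\sigma_N(x)\},\qquad \tilde x\in\arg\min_{x\in\mathcal X}\mu_N(x).$$

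Let $\gamma_n$ be the maximum of $\frac12\log\det(I+b\mathbf K/v_0)$ over kernel matrices $\mathbf K$ of $n$ designs. CertEI takes $b=\Theta(\log T)$, $c_n=\Lambda_n$ and $d_T=\Lambda_N$, where
$$\Lambda_n=B+\sqrt{2\kappa_T\bigl(\gamma_n+\log(2/\delta)\bigr)} .$$
The deterministic factor $\kappa_T\ge1$ is bounded when $b=\Theta(\log T)$.

We use two results of Wang et al. (2026). Their Theorem 4.4 states that, with probability at least $1-\delta$,
$$|\mu_n-f|\le\Lambda_n\sigma_n\quad\text{on }\mathcal X\text{ for all }n\le N. \tag{1}$$
Their Lemmas 5.1, 5.2 and 5.4, with the proof of Lemma 5.3, show that for $c_n\ge0$,
$$\mu_n(x_n)-\xi_n\le\sqrt{c_n^2+\log(1+T/v_0)}\;\sigma_n(x_n). \tag{2}$$
The selection rule enters our proofs only through (2). Our results therefore also hold for the confidence-bound rule that minimizes $\mu_n-c_n\sigma_n$.

### 3.2 Assumptions

Limits are taken along any sequence of budgets $T\to\infty$. The kernel, the objective and the coefficients may depend on $T$, which is needed for the worst-case result. Fix a noninteger $s>\max\{2,d/2\}$, put
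$$\alpha=1+\frac ds+\frac2{s-2},$$
and fix $\theta\in(0,1/(2\alpha))$.

**Assumption 3.1.** There is a number $K\ge1$ with the following properties.

- (a) $\|g\|_{C^s(\mathbb R^d)}\le K\|g\|_{\mathcal H}$ for all $g\in\mathcal H$.
- (b) The objective has $m\le K$ global minimizers $x_1^\star,\dots,x_m^\star$, at distance at least $1/K$ from each other and from $\partial\mathcal X$. If $D(x)$ is the distance to the nearest one, then $\Delta\ge D^2/K$ on $\mathcal X$.
- (c) Prescribe a value and gradient $\mathbf a\in\mathbb R^{d+1}$ at one minimizer, and zero value and gradient at the others. Some function of norm at most $K|\mathbf a|$ has these values and gradients.

Consider a fixed objective whose global minimizers are interior and have positive definite Hessians. Assumption 3.1 then holds with constant $K$ for the squared-exponential (SE) kernel, and for the Matérn kernel with $\nu>s$. For (c), note that the first space contains all polynomial multiples of a Gaussian, and the second contains all smooth compactly supported functions.

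**Assumption 3.2.** The coefficients $0\le c_0\le\dots\le c_N$ are deterministic. With $n_0=\lceil T^\theta\rceil$, $\underline c=c_{n_0}$ and $\bar c=c_N$, the following hold.

- (a) $(\log T)^{2/3}\le\underline c\le\bar c\le T^\theta$ and $\log K=o(\log\underline c)$.
- (b) $c_n/c_i\le(n/i)^{\varepsilon_T}$ for $n_0\le i\le n\le N$, where $\varepsilon_T\to0$.
- (c) Either $c_n$ is constant in $n$, or $c_n\ge\Lambda_n$ for all $n$.

Constants $C$ may depend on fixed parameters such as $d,s,\theta,B,v_0,v_\star,V_\star$. We write $A\lesssim A'$ for $A\le CK^CA'$, so the hidden factor is $\underline c^{\,o(1)}$. The notation $\asymp$ hides only constants $C$. "With high probability" means on events of probability at least $1-\delta-o(1)$, and error terms are uniform on those events.

## 4 Where the Search Samples

### 4.1 Confidence along the sampled path

Inequality (1) allows the estimation error to be as large as the optimism. Along the actual path it is much smaller, because concentrated samples carry little information gain. Let $\lambda_n=f^\star-\xi_n$ and $G_n=\log T+c_n^{d/s}$.

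**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, with high probability, for all $n_0\le n\le N$,*
$$W_n\asymp nb,\qquad \|\mu_n-f\|_n^2+\Gamma_n\lesssim G_n,\qquad \sum_{i<n}w_iD(x_i)^4\lesssim c_n^2G_n .$$
*In particular, $\|\mu_n-f\|_n=o(c_n)$, and*
$$c_n\sigma_n(x)\le(1+o(1))\,(\Delta(x)+\lambda_n)\qquad(x\in\mathcal X), \tag{3}$$
$$c_n\sigma_n(x_n)\ge(1-o(1))\,(\Delta(x_n)+\lambda_n)\qquad(n<N). \tag{4}$$

Thus $c_n\sigma_n$ lies below a shifted copy of the objective, and the search samples where the two nearly touch.

### 4.2 The sampling shell

Define
$$a_d=\frac1{\sqrt{8(d+2)}},\qquad r_n=c_n\sqrt{m/W_n}.$$

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold, and fix $\theta_1\in(2\alpha\theta,1)$. With high probability, the following hold uniformly over $n$ with $nb\ge T^{\theta_1}$.*

- *(a) Every sampled design satisfies $\Delta(x_n)\ge(d\,a_d-o(1))\,r_n$.*
- *(b) Except at steps of total precision $o(T^{\theta_1})$, we have $\Delta(x_n)=(d\,a_d+o(1))\,r_n$.*
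- *(c) The steps before $n$ that are nearest to any given minimizer have total precision $(1+o(1))W_n/m$.*
- *(d) On $\mathcal X$, $c_n\sigma_n\le(1+o(1))(\Delta+(d+4)a_dr_n)$. For $u=\Delta(x)/r_n$ in any bounded range,*
$$c_n\sigma_n(x)=r_n\Bigl(\sqrt{1+u/(2a_d)}+o(1)\Bigr).$$

An informal calculation explains the constant. Choose units in which $c_n=1$ and $\Delta=|z|^2=u$. Suppose that only the value and gradient at the minimizer are uncertain. Suppose also that the design is isotropic, with precision $t$ and weighted second moment $j$ per coordinate. The search then maximizes $\sqrt{1/t+u/j}-u$, which gives
$$u=U(t,j):=\Bigl(\frac1{4j}-\frac jt\Bigr)_+ . \tag{5}$$
Sampling there produces $j'(t)=U/d$. This equation is solved by $j=2a_d\sqrt t$, with $U=d\,a_d/\sqrt t>0$.

The proof establishes both suppositions. The main difficulty is the Hessian, whose posterior uncertainty could a priori contribute as much as the two retained terms.

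## 5 The Terminal Recommendation

An early design might coincide with a minimizer by accident. To remove such accidents we shift the objective at random. We call $f$ *randomly shifted* if $f=f_0(\cdot-\Xi)$, where $\Xi$ is uniform on $[0,1/K]^d$ and Assumption 3.1 holds for every value of $\Xi$. A fixed $f_0$ with nondegenerate interior minimizers qualifies for all large constant $K$. Probabilities below include $\Xi$.

**Theorem 5.1.** *Suppose $f$ is randomly shifted and Assumption 3.2 holds with*
$$\theta<\theta^*:=\frac{d}{2d+4\alpha(d+2)} .$$
*With high probability:*

- *(a) $\min_{n<N}\Delta(x_n)=(d\,a_d+o(1))\,r_N$.*
- *(b) If $d_T/c_N\to\vartheta\in(-1,\infty)$, then $\Delta(\hat x)=(d\,a_d+o(1))\,r_N$.*
- *(c) $\Delta(\tilde x)\lesssim(G_N/c_N^2)\,r_N$. In particular, $\Delta(\tilde x)=o(r_N)$.*

By (a) and (b), all terminal coefficients in this range match an oracle that knows $f$ but must choose a sampled design. This is consistent with the main ablation of Wang et al. (2026). There, $\vartheta=1$ and $\vartheta=0$ behave almost identically, while $\vartheta=-1$ performs poorly.

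Part (c) shows that the loss comes from the restriction to sampled designs. If the returned design must have been simulated, it suffices to spend one further batch at $\tilde x$ and return $\tilde x$.

## 6 Kernel-Specific Rates

In this section $b=\Theta(\log T)$, and the kernels are isotropic with a fixed lengthscale on which constants may depend. We first check that the exact coefficients $\Lambda_n$ vary slowly enough.

**Lemma 6.1.** *The following hold for all large $T$ and $n_0\le i\le n\le N$.*

- *(a) For the SE kernel,*
$$\frac{(\log T)^{d+1}}{C(\log\log T)^d}\le\gamma_n\le C(\log T)^{d+1},\qquad \frac{\Lambda_n}{\Lambda_i}\le(n/i)^{o(1)}.$$
- *(b) For the Matérn kernel with $\nu\ge1$,*
$$C_\nu^{-1}\le\frac{\gamma_n}{(nb)^{d/(2\nu+d)}}\le C_\nu\log T.$$
*For large $\nu$, also $\Lambda_n/\Lambda_i\le(n/i)^{C/\nu}$, with $C$ independent of $\nu$. The threshold for $T$ may depend on $\nu$.*

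### 6.1 SE kernels

**Corollary 6.2.** *Run CertEI with the SE kernel on a random shift of a fixed objective with nondegenerate interior minimizers. Suppose $v$ is continuous. With high probability, both $\min_n\Delta(x_n)$ and $\Delta(\hat x)$ equal*
$$(1+o(1))\,\frac{d\,\Lambda_N}{\sqrt{8(d+2)}}\sqrt{\frac1T\sum_{l=1}^m\max\{v_0,v(x_l^\star)\}},$$
*and*
$$\frac{\Delta(\tilde x)}{\Delta(\hat x)}=O\Bigl(\Bigl(\frac{\log\log T}{\log T}\Bigr)^{d}\Bigr).$$

The curvature of the objective does not appear, and the kernel appears only through $\Lambda_N$. For comparison, the best of $N$ independent uniform designs has gap $O_P(N^{-2/d})$. When $d\le4$, pure random search therefore visits a better design than CertEI does, for large budgets.

### 6.2 Matérn kernels and the minimax rate

Since $r_N$ grows like $\sqrt m$, many minimizers give a worst-case lower bound. Besides CertEI, we treat the constant schedule $c_n\equiv\Lambda_{N-1}$. It has the same regret certificate as CertEI in Wang et al. (2026), because the maximum over $n$ in that certificate is attained at the last step.

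**Corollary 6.3.** *Let $\delta<1/2$. There is a $\nu_0$, depending on the other fixed parameters, with the following property. Use the Matérn kernel with either*

- *(i) $c_n\equiv\Lambda_{N-1}$ and $\nu\ge2d+4$, or*
- *(ii) $c_n=\Lambda_n$ and $\nu\ge\nu_0$.*

*Then there is an $\eta_\nu>0$ such that, for every large $T$, some $f$ with $\|f\|_{\mathcal H}\le B$ satisfies*
$$\min_{n<N}\Delta(x_n)\ge T^{-\frac{\nu}{2\nu+d}+\eta_\nu}\qquad\text{and}\qquad\Delta(\tilde x)\le T^{-\frac{\nu}{2\nu+d}-\eta_\nu}$$
*with probability at least $1-2\delta$.*

No terminal rule confined to sampled designs can therefore make this search minimax optimal. On the same objectives and the same data, the unrestricted recommendation converges faster than the minimax rate.

## 7 Summary

An optimistic incumbent and a sampled recommendation work against each other. Optimism keeps the samples on a shell around each minimizer, and the recommendation inherits the gap of that shell. Changing the terminal quantile cannot reduce this gap to first order. Minimizing the posterior mean over the domain does.

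The results are asymptotic, and we do not quantify the budget at which the shell becomes visible. The constants $\nu_0$ and $\eta_\nu$ are not explicit. The growing schedule $c_n=\Lambda_n$ for Matérn kernels of low smoothness remains open.

## Appendix A. Proof of Lemma 4.1

**Probability events.** Reveal $S_n^2$ before $\bar Y_n$, as in Wang et al. (2026). Then $\sqrt{w_n}(\bar Y_n-f(x_n))$ is conditionally centered Gaussian with variance at most $V_\star/v_0$. Apply the self-normalized inequality in Hilbert space (Abbasi-Yadkori 2012; Whitehouse et al. 2023) to the features $\sqrt{w_n}\,k(\cdot,x_n)$. With probability at least $1-1/T$,
$$\|\mu_n-f\|_n\le B+\sqrt{2(V_\star/v_0)(\Gamma_n+\log T)}\qquad\text{for all }n. \tag{6}$$

By Markov's inequality, $w_n\ge b/\max\{v_0,2V_\star\}$ with conditional probability at least $1/2$. Also $w_n\le b/v_0$. Azuma's inequality and a union bound give $W_n\asymp nb$ for all $n\ge n_0$, with probability tending to one. We work on these events, and also on (1) if the schedule is not constant.

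**An information bound.** Put $\Sigma=\sum_{i<n}w_iD(x_i)^4$. We claim that
$$\Gamma_n\lesssim\log T+\Sigma^{d/(2s+d)}. \tag{7}$$

Take $\eta\in(0,1]$ and a minimizer $x^\star$. For each $R=2^i\eta^{1/(s-2)}\le\sqrt d$ with $i\ge0$, cover the annulus $R\le|x-x^\star|\le2R$ by $C(R/h)^d$ balls of radius $h=(\eta R^2)^{1/s}\le R$. The total number of balls is at most
$$C\eta^{-d/s}\sum_RR^{d(1-2/s)}\le C\eta^{-d/s}.$$
Suppose the Taylor polynomials of $g$ of degree $\lfloor s\rfloor$ vanish at $x^\star$ and at all the centers. Then $|g(x)|\lesssim\eta|x-x^\star|^2\|g\|_{\mathcal H}$ on $\mathcal X$. Imposing this for every minimizer gives a subspace of codimension at most $Cm\eta^{-d/s}$ on which $|g|\lesssim\eta D^2\|g\|_{\mathcal H}$.

Let $\pi_1\ge\pi_2\ge\cdots$ be the eigenvalues of $\sum_{i<n}w_i\,k(\cdot,x_i)\otimes k(\cdot,x_i)$, so that $2\Gamma_n=\sum_q\log(1+\pi_q)$. The compression of this operator to the subspace has trace $\lesssim\eta^2\Sigma$. Hence, for $J\ge Cm$,
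$$\sum_{q>J}\pi_q\lesssim\Sigma J^{-2s/d},\qquad\text{and so}\qquad\pi_{2J}\lesssim\Sigma J^{-1-2s/d}.$$
Each of the first $Cm$ eigenvalues is at most $T/v_0$. Summing the logarithms proves (7).

**Closing the estimate.** Let $n\ge n_0$, or let $n$ be arbitrary if the schedule is constant. Suppose that $|\mu_i-f|\le c_i\sigma_i$ for all $i<n$. Then $\xi_i\le f^\star$, and (2) gives $\Delta(x_i)\le3c_n\sigma_i(x_i)$. Since $\Delta\le2B$ and $w_i\le c_n^2$ for large $T$,
$$\Sigma\lesssim\sum_{i<n}w_i\Delta(x_i)^2\le Cc_n^2\sum_{i<n}\min\{1,w_i\sigma_i^2(x_i)\}\le Cc_n^2\Gamma_n .$$
Substitution in (7) gives $\Gamma_n\lesssim G_n$, and (6) gives $\|\mu_n-f\|_n^2\lesssim G_n$. Assumption 3.2(a) and $s>d/2$ then imply $\|\mu_n-f\|_n=o(c_n)$.

We always have $|\mu_n-f|\le\|\mu_n-f\|_n\sigma_n$. For a constant schedule, the supposition therefore holds by induction on $n$. Otherwise it holds by (1). Finally, $\xi_n\le\mu_n-c_n\sigma_n$ gives (3), and (2) gives (4). Note that (3) at a minimizer implies $\lambda_n>0$. ∎

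## Appendix B. Proof of Theorem 4.2

The argument is deterministic on the event of Lemma 4.1. For each $T$, choose arbitrarily an outcome in that event, an index $M\le N$ with $Mb\ge T^{\theta_1}$, and a minimizer. Proving the conclusions at $M$ for every such choice gives the stated uniformity.

### B.1 Local steps and rescaling

Choose $\zeta>0$ with $\theta(\alpha+2\zeta)+4\zeta<\theta_1/2$, and set
$$\rho_0=\bar c^{\,-1/(s-2)},\qquad\rho=\rho_0\bar c^{\,-\zeta},\qquad X=T^{\theta_1/2-3\zeta}.$$
Then $\bar c\,G_N/\rho^2\le T^{-\zeta}X$ for large $T$.

At each minimizer use the coordinates $y=(\nabla^2f(x_l^\star)/2)^{1/2}(x-x_l^\star)$. By Assumption 3.1, this linear map and its inverse have norm $\lesssim1$. The regions $|y|\le\rho_0$ are thus disjoint and contained in $\mathcal X$. On them, $\Delta=(1+o(1))|y|^2$.

Call step $n$ *local* at a minimizer if $n\ge n_0$, $\lambda_n\le\rho^2$ and $|y(x_n)|\le\rho$. For a step $n\ge n_0$ that is local at no minimizer, put $p_n=\min\{1,\Delta(x_n)+\lambda_n\}$. Then $\rho^2\lesssim p_n$ and $D(x_n)^2\lesssim p_n$. By (4),
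$$\sum w_np_n^2\le C\bar c^2\sum\min\{1,w_n\sigma_n^2(x_n)\}\lesssim\bar c^2G_N .$$
The steps before $n_0$ have total precision $O(T^\theta\log T)$. Together with Lemma 4.1, these bounds give
$$\sum_{\text{nonlocal}}w_n\le X^2,\qquad\sum_{\text{nonlocal}}w_nD(x_n)^2\le\bar cX,\qquad\sum_{n<N}w_nD(x_n)^4\le\bar cX. \tag{8}$$

Write $r=r_M$. We have $\sqrt{W_M/m}\ge XT^{3\zeta-o(1)}$, so $r\le T^{-3\zeta}\rho^2$. Assumption 3.2(b) gives $\bar c/c_M\le T^{o(1)}$. For $n\le M$ define
$$z=\frac y{\sqrt r},\qquad u_n=|z_n|^2,\qquad\omega_n=\frac{mw_n}{W_M},\qquad\tau_n=\frac{W_n}{W_M},\qquad\chi_n=\frac{c_n}{c_M},$$
where $z_n$ is the coordinate of $x_n$. For any function $g$, write $\tilde g(z)=\sqrt{W_M/m}\,g(x)$. Then $w_ng(x_n)^2=\omega_n\tilde g(z_n)^2$ and $c_n\sigma_n=r\chi_n\tilde\sigma_n$.

Let $\mathcal L$ be the set of steps local at the chosen minimizer, and let $\mathbf p(z)=(1,z)$. With sums over $i\in\mathcal L$, $i<n$, put
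$$t_n=\sum\omega_i,\qquad j_n=\frac1d\sum\omega_iu_i,\qquad P_n=\sum\omega_i\,\mathbf p(z_i)\mathbf p(z_i)^\top .$$
By (8), the average of $t_n$ over the $m$ minimizers lies in $[\tau_n-o(1),\tau_n]$.

Assumption 3.1(c) provides functions $\psi_0,\dots,\psi_d$ of norm $\lesssim1$ whose first-order expansions are $1,y_1,\dots,y_d$ at the chosen minimizer and zero at the others. For $\mathbf a=(a_0,\mathbf a')\in\mathbb R^{d+1}$, put
$$\psi_{\mathbf a}=\sqrt{m/W_M}\,\Bigl(a_0\psi_0+r^{-1/2}\sum_{q=1}^da'_q\psi_q\Bigr).$$
For every $g\in\mathcal H$ and $n\le M$,
$$\begin{gathered}\tilde\psi_{\mathbf a}(z)=\mathbf a^\top\mathbf p(z)+o(1)|\mathbf a||z|^2,\qquad\bigl|\|\psi_{\mathbf a}\|_n-(\mathbf a^\top P_n\mathbf a)^{1/2}\bigr|\le T^{-\zeta}|\mathbf a|,\\ \Bigl|\langle g,\psi_{\mathbf a}\rangle_n-\sum_{i\in\mathcal L,\,i<n}\omega_i\tilde g(z_i)\,\mathbf a^\top\mathbf p(z_i)\Bigr|\le T^{-\zeta}|\mathbf a|\,\|g\|_n.\end{gathered} \tag{9}$$

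The first statement is Taylor's theorem, with error $\lesssim\sqrt r\,|\mathbf a||z|^2$. For the others, use the isometry $g\mapsto(g,(\sqrt{w_i}g(x_i))_{i<n})$ into $\mathcal H\oplus\mathbb R^n$. Compare the image of $\psi_{\mathbf a}$ with the vector that has entries $\sqrt{\omega_i}\,\mathbf a^\top\mathbf p(z_i)$ on $\mathcal L$ and is zero elsewhere. At a step local at any minimizer, each $\psi_q$ differs from its expansion by $\lesssim D^2$. At nonlocal steps, $|\psi_0|\lesssim1$ and $|\psi_q|\lesssim D$ for $q\ge1$. By (8), the squared distance is
$$\lesssim|\mathbf a|^2\,\frac m{W_M}\Bigl(X^2+\frac{\bar cX}r\Bigr)\le T^{-3\zeta+o(1)}|\mathbf a|^2 ,$$
which proves (9).

### B.2 A local determinant bound

**Lemma B.1.** *Let $0<\chi\le1$ and $0<\ell\le2\rho^2/r$. Suppose that $\chi\tilde\sigma_n(z)\le2(\ell+|z|^2)$ for $|y|\le\rho_0$. Then every $g$ with $\|g\|_n\le1$ has, on $|y|\le\rho$, the Taylor expansion*
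$$\tilde g(z)=g_0+g'\cdot z+z^\top Q_gz+o(1)\frac{|z|^2}\chi,\qquad\frac{|g_0|}\ell+\frac{|g'|}{\sqrt\ell}+\|Q_g\|\le\frac C\chi. \tag{10}$$
*Moreover, let $I\subset\mathcal L\cap[n,M]$ and $A_q=\chi^{-2}\ell^{2-q}\sum_I\omega_iu_i^q$. Then*
$$\begin{aligned}(1-o(1))\sum_I\omega_i\tilde\sigma_i^2(z_i)\le{}&\log(1+CA_0+CA_2)+d\log(1+CA_1+CA_2)\\&+C\log(1+A_2)+o(1)A_2.\end{aligned} \tag{11}$$

*Proof.* On $|y|\le\rho_0$ we have $|g|\le C\rho_0^2/(\chi c_M)$. The remainder after the Taylor polynomial of degree $\lfloor s\rfloor$ is $\lesssim|y|^s$, and $\rho_0^s=\rho_0^2/\bar c$. By equivalence of norms on polynomials, the homogeneous Taylor term of degree $q$ is $\lesssim\rho_0^{2-q}|y|^q/(\chi c_M)$. On $|y|\le\rho$, everything beyond degree two is therefore
$$\lesssim\bar c^{\,-\zeta\min\{1,s-2\}}\,\frac{|y|^2}{\chi c_M}.$$
This is the error term in (10). Evaluating at $z=0$ and at opposite points with $|z|^2=\ell/2$ bounds the coefficients.

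At local steps, (3) gives $\omega_i\tilde\sigma_i^2(z_i)\le Cb\rho^4/c_i^2=o(1)$. The left side of (11) is thus at most $\sum_I\log(1+\omega_i\tilde\sigma_i^2(z_i))$. Deleting the observations from step $n$ onward that lie outside $I$ only increases these variances. The determinant chain rule and Hadamard's inequality then bound the sum by
$$\sum_q\log\Bigl(1+\sum_I\omega_i\tilde g_q(z_i)^2\Bigr)$$
for any orthonormal basis $(g_q)$ of $(\mathcal H,\|\cdot\|_n)$.

Choose the basis as follows. One element is unrestricted. At most $d$ further elements have $g_0=0$, and at most $d(d+1)/2$ further elements have $g_0=g'=0$. All remaining elements also have $Q_g=0$. By (10), the first three groups give the first three terms of (11). For the last group, $\sum_q\tilde g_q(z)^2$ is the supremum of $\tilde g(z)^2$ over the unit ball of its closed span, which is $o(1)|z|^4/\chi^2$. ∎

Suppose in addition that $\chi\tilde\sigma_i(z_i)\ge(\ell+u_i)/C$ on $I$. Then $A=\chi^{-2}\sum_I\omega_i(\ell+u_i)^2$ satisfies $A\le C\log(1+A)+o(1)A$. Hence
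$$\sum_I\omega_i(\ell+u_i)^2\le C\chi^2. \tag{12}$$

### B.3 Orders of magnitude

Divide $[n_0,M]$ into blocks $\tau/2<\tau_n\le\tau$ with $\tau$ dyadic. There are $O(\log T)$ blocks. Within a block, $\chi_n=(1+o(1))\chi$, where $\chi$ is its smallest value there.

Split the steps of $\mathcal L$ in a block into groups $\ell/2<\lambda_i/r\le\ell$ with $\ell$ dyadic. By (3) and (4), inequality (12) applies to each group, with $n$ its first index.

Apply (3) at $z=0$ and (9) with $\mathbf a=(1,0)$, at the minimizer with the smallest $t_n$. This gives
$$\chi_nr/\lambda_n\le2(\sqrt{\tau_n}+T^{-\zeta}),$$
which bounds $\ell$ from below in every nonempty group. Use $u^q\le\ell^{q-2}(\ell+u)^2$ and sum (12) over groups and blocks. For all $n\le M$,
$$\sum_{i\in\mathcal L,\,i<n}\omega_iu_i^q\le C\tau_n^{1-q/2}+o(1),\qquad q\in\{0,1,\tfrac32\}. \tag{13}$$

For a fixed $\tau$, some minimizer receives $\omega$-weight at least $\tau/3$ in that block. By (12), its steps with $\lambda_i/r>\ell$ carry weight at most $C/\ell^2$. So the block contains an index with $\lambda_i/r\le C\tau^{-1/2}$.

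Since $\chi_n\ge(\tau_n/C)^{\varepsilon_T}$, we can choose $n_1\ge n_0$ with $\tau_{n_1}\to0$ and $\chi_{n_1}\to1$. Put $\ell_n=\min_{n_1\le i\le n}\lambda_i/r$, which is the same for all minimizers. Posterior variances decrease with $n$, so (3) and (4) give
$$c_M\sigma_n\le(1+o(1))(\Delta+r\ell_n)\ \text{ on }\mathcal X,\qquad\tilde\sigma_n(z_n)=(1+o(1))(\ell_n+u_n)\ \text{ for }n\in\mathcal L. \tag{14}$$

If $\tau_n$ is bounded away from zero, the preceding block shows that $\ell_n\le C\tau_n^{-1/2}$. By (9) and (14), $\ell_n\ge(1-o(1))/(\sqrt{t_n}+T^{-\zeta})$, and hence $t_n\ge\tau_n/C$. Conversely, (13) shows that $\tau_n$ is bounded away from zero whenever $t_n$ is.

*From now on, estimates at an index $n$ are asserted for $t_n\ge t_\circ$, where $t_\circ>0$ is arbitrarily small but fixed. The terms $o(1)$ and the threshold for $T$ may depend on $t_\circ$. The constants $C$ do not.*

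Apply (14) to $\psi_{\mathbf a}$ on $|z|^2\le\ell_n$. This gives $|a_0|+\sqrt{\ell_n}|\mathbf a'|\le C\ell_n(\mathbf a^\top P_n\mathbf a)^{1/2}$. Combining these bounds with (13),
$$t_n\asymp\tau_n,\qquad\ell_n\asymp t_n^{-1/2},\qquad j_n\asymp t_n^{1/2},\qquad P_n\asymp\operatorname{diag}(t_n,\sqrt{t_n}\,I_d), \tag{15}$$
where the last comparison is in the positive semidefinite order. Now (12) applies to a whole block, with $\chi=1$ and $\ell$ the initial value of $\ell_n$. Therefore
$$\sum_{i\in\mathcal L\cap[n,n')}\omega_i(\ell_i+u_i)^2\le C(1+L),\qquad L=\log(t_{n'}/t_n). \tag{16}$$
In particular, errors of the form $o(1)\,\omega_i(1+u_i)^2$ sum to $o(1)$. Each single term $\omega_i(1+u_i)^2$ is also $o(1)$, as noted in the proof of Lemma B.1.

### B.4 Comparison with an isotropic design

Let $\Psi=\{\psi_{\mathbf a}\}$. Let $h_n(z)$ be the supremum of $\tilde g(z)$ over unit vectors orthogonal to $\Psi$ in $\langle\cdot,\cdot\rangle_n$. By orthogonal decomposition, (9) and (15),
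$$\tilde\sigma_n^2(z)=\mathbf p(z)^\top P_n^{-1}\mathbf p(z)+h_n^2(z)+o(1)(1+|z|^2)^2. \tag{17}$$
Define
$$F_n(u)=(\ell_n+u)^2-\frac1{t_n}-\frac u{j_n},\qquad e_n=(P_n^{-1})_{00}-\frac1{t_n},\qquad e_n'=\frac1d\sum_{q=1}^d(P_n^{-1})_{qq}-\frac1{j_n}.$$
Both $e_n$ and $e_n'$ are nonnegative, by $(P^{-1})_{qq}\ge1/P_{qq}$ and convexity of $1/x$. Write $\operatorname{Av}_u$ for the average over the sphere $|z|^2=u$. Averaging (17) and using (14) gives, for $u\le\rho^2/r$,
$$0\le e_n+ue_n'+\operatorname{Av}_uh_n^2\le F_n(u)+o(1)(1+u)^2. \tag{18}$$

**The radius.** Put $U_n=U(t_n,j_n)$, with $U$ as in (5). It maximizes $\sqrt{1/t_n+u/j_n}-u$ over $u\ge0$. Let $\ell_n^\circ$ be the maximum. Taking $u=U_n$ in (18) gives $\ell_n\ge\ell_n^\circ-o(1)$.

The monic quadratic $(\ell_n^\circ+u)^2-1/t_n-u/j_n$ is nonnegative on $[0,\infty)$ and vanishes at $U_n$. It is therefore at least $(u-U_n)^2$ there. Consequently,
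$$(u-U_n)^2+(\ell_n-\ell_n^\circ)^2\le F_n(u)+o(1)(1+u). \tag{19}$$

**The second moment.** Interpolate $j$ linearly as a function of $t$, so that its slope is $u_i/d$ during step $i\in\mathcal L$. The function $2a_d\sqrt t$ solves $j'=U(t,j)/d$, and $U$ is nonincreasing in $j$. Hence $|j-2a_d\sqrt t|$ has derivative at most $|u_i-U_i|/d+o(1)$. By (15), for $n\le n'$,
$$|j_{n'}-2a_d\sqrt{t_{n'}}|\le C\sqrt{t_n}+\sum_{i\in\mathcal L\cap[n,n')}\omega_i|u_i-U_i|+o(1). \tag{20}$$

**The total discrepancy.** Apply (11) to $I=\mathcal L\cap[n,n')$ with $\chi=1$ and $\ell=\ell_n$. By (15) and (16), $A_0\le Ce^L$, $A_1\le Ce^{L/2}$ and $A_2\le C(1+L)$. Thus
$$\sum_I\omega_i(\ell_i+u_i)^2\le(1+d/2)L+C\log(2+L).$$
On the other hand, $x\ge\log(1+x)$ gives
$$\sum_I\omega_i\Bigl(\frac1{t_i}+\frac{u_i}{j_i}\Bigr)\ge L+d\log\frac{j_{n'}}{j_n}\ge(1+d/2)L-C.$$
The terms linear in $L$ cancel. By (18), the negative parts of $F_i(u_i)$ contribute $o(1)$. We conclude that
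$$\sum_I\omega_iF_i(u_i)_+\le C\log(2+L). \tag{21}$$

### B.5 The Hessian becomes known

Measure the anisotropy of the design by $E_n=\log(t_nj_n^d/\det P_n)$. The eigenvalues $\pi_q$ of $\operatorname{diag}(t_n,j_nI_d)^{-1}P_n$ sum to $d+1$. It follows that
$$E_n=\sum_q(\pi_q-1-\log\pi_q)\le\sum_q(\pi_q^{-1}-1)=t_ne_n+d\,j_ne_n'. \tag{22}$$

Fix $t_\circ$ and a small $\eta>0$. Divide $[\eta^Jt_\circ,t_\circ)$ into $J$ intervals of the form $[\eta t',t')$. Choose the constant $J$ so large that $C\log(2+J\log(1/\eta))<J\eta$. By (21), the sum of $\omega_iF_i(u_i)_+$ over the local steps in one of these intervals is at most $\eta$.

In that interval, (19) and the Cauchy–Schwarz inequality give $\sum\omega_i|u_i-U_i|\le\sqrt{\eta t'}+o(1)$. The interval also contains a step $n^*\in\mathcal L$ with $t_{n^*}\ge t'/2$ and $F_{n^*}(u_{n^*})\le3\eta/t'$. Drop the subscript $n^*$. By (20), (19) and (18),
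$$j=(2a_d+O(\sqrt\eta))\sqrt t,\qquad u=\frac{d\,a_d+O(\sqrt\eta)}{\sqrt t},\qquad e+ue'+\operatorname{Av}_uh^2\le\frac{C\eta}t. \tag{23}$$
In particular, $E_{n^*}\le C\eta$.

Let $g$ be a unit vector orthogonal to $\Psi$ at time $n^*$. Write $Q_g=\bar QI_d+Q^\circ$ with $Q^\circ$ traceless. By (10),
$$\operatorname{Av}_u\tilde g^2=(g_0+u\bar Q)^2+\frac{u|g'|^2}d+\frac{2u^2\|Q^\circ\|_{\mathrm F}^2}{d(d+2)}+o(1).$$
The left side is at most $C\eta/t$. Therefore $\|Q^\circ\|\le C\sqrt\eta$ and, on $|y|\le\rho$,
$$\tilde g(z)=\bar Q\,(|z|^2-u)+O(\sqrt\eta)\,(t^{-1/2}+|z|^2).$$
Orthogonality to $\psi_{(1,0)}$, through (9), now gives $\bar Q\,(d\,j-tu)=O(\sqrt{\eta t})$. By (23), $d\,j-tu=(d\,a_d+O(\sqrt\eta))\sqrt t$. Hence $|\bar Q|\le C\sqrt\eta$.

Unit vectors in $\Psi$ have $Q_g=o(1)$ by (9) and (15). Thus $\|Q_g\|\le C\sqrt\eta$ on the whole unit ball at time $n^*$. Unit balls shrink with time, and $\eta$ was arbitrary. So
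$$\sup_{\|g\|_n\le1}\|Q_g\|=o(1)\qquad\text{whenever }t_n\ge t_\circ .$$

At any such time, a unit vector $g$ orthogonal to $\Psi$ has $\tilde g=\mathbf a^\top\mathbf p+o(1)|z|^2$ on $|y|\le\rho$, with $\mathbf a=(g_0,g')$ bounded. By (9) and (13),
$$0=\langle g,\psi_{\mathbf a}\rangle_n=\mathbf a^\top P_n\mathbf a+o(1).$$
Hence $\mathbf a=o(1)$, and
$$h_n(z)=o(1)(1+|z|^2)\qquad(|y|\le\rho). \tag{24}$$
Since $t_\circ$ was arbitrary, (24) holds whenever $t_n$ is bounded away from zero.

### B.6 Conclusion

For $i\in\mathcal L$, the determinant update gives
$$E_{i+1}-E_i\le\omega_i\Bigl(\frac1{t_i}+\frac{u_i}{j_i}\Bigr)-\log\bigl(1+\omega_i\mathbf p(z_i)^\top P_i^{-1}\mathbf p(z_i)\bigr).$$
By (14), (17) and (24), the right side equals $-\omega_iF_i(u_i)+o(1)\omega_i(1+u_i)^2$. Other steps leave $E_i$ unchanged. Sum from $n^*$ and use (16) and (18) to obtain $E_n\le C\eta+o(1)$. As $\eta$ is arbitrary, $E_n=o(1)$.

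By (22), $P_n=\operatorname{diag}(t_n,j_nI_d)+o(1)$. Thus, for $|y|\le\rho$,
$$\tilde\sigma_n^2(z)=\frac1{t_n}+\frac{|z|^2}{j_n}+o(1)(1+|z|^2)^2. \tag{25}$$
For **every** $n\in\mathcal L$, (14) and (25) give $F_n(u_n)=o(1)(1+u_n)^2$. Then (19) gives $u_n=U_n+o(1)$ and $\ell_n=\ell_n^\circ+o(1)$. Starting (20) at an arbitrarily small fixed value of $t$ yields
$$j_n=2a_d\sqrt{t_n}+o(1),\qquad U_n=\frac{d\,a_d}{\sqrt{t_n}}+o(1),\qquad\ell_n^\circ=\frac{(d+4)a_d}{\sqrt{t_n}}+o(1).$$

The relation $\ell_n=\ell_n^\circ+o(1)$ extends to $n\notin\mathcal L$. The lower bound was proved before (19). The upper bound follows from the monotonicity of $\ell_n$, by comparison with the last earlier step in $\mathcal L$.

Since $\ell_n$ is common to all minimizers, their values of $t_n$ agree up to $o(1)$. Each is therefore $\tau_n+o(1)$, and $t_M=1+o(1)$. Together with (8), this proves (c). Equations (14) and (25) give (d), because $\Delta=O(r)$ forces $|y|\le\rho$ at some minimizer.

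If step $M$ is local, then $\Delta(x_M)=(d\,a_d+o(1))r$. With (8), this proves (b). If step $M$ is nonlocal, then (4) and (14) give $\rho^2\lesssim\Delta(x_M)+r$, so $\Delta(x_M)/r\to\infty$. This proves (a). ∎

## Appendix C. Proof of Theorem 5.1

**(a)** Since $\theta<\theta^*$, we can choose $\theta_1\in(2\alpha\theta,1)$ and $\eta>0$ with
$$\theta_1(1+d/2)+d\theta/2-d/4+2d\eta<0. \tag{26}$$
Call step $n$ early if $nb<T^{\theta_1}$. Partition the range of $\Xi$ into congruent cubes of side $h\asymp T^{-\theta_1/2-\eta}$.

The early designs depend on fewer than $T^{\theta_1}$ replications. For two shifts in one cube, the Kullback–Leibler divergence between the laws of these replications is $\lesssim T^{\theta_1}h^2$, which tends to zero polynomially. By Pinsker's inequality, we may generate the early designs using the center of the cube containing $\Xi$, at a cost of $o(1)$ in probability.

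Given the cube, the designs are then independent of $\Xi$. Put $\varrho=T^{\theta/2-1/4+\eta}$. The probability that an early design lies within distance $\varrho$ of a minimizer is at most $CmT^{\theta_1}(\varrho/h)^d$, which tends to zero by (26). Outside this event, all early designs have $\Delta\ge\varrho^2/K$. This is of larger order than $r_N\le T^{\theta-1/2+o(1)}$.

Theorem 4.2 holds uniformly in $\Xi$, because it allows the objective to depend on $T$. For the remaining steps, Assumption 3.2(b) and $W_n\asymp nb$ give
$$r_n/r_N\ge C^{-\varepsilon_T}(W_N/W_n)^{1/2-\varepsilon_T}\ge1-o(1).$$
Theorem 4.2(a) now gives the lower bound. By Theorem 4.2(b), the last nonexceptional step has $W_n\sim W_N$ and attains it.

**(b)** By Lemma 4.1, the terminal score of a design is $f^\star+\Delta+(\vartheta+o(1))c_N\sigma_N$. The best sampled design has score $f^\star+O(r_N)$. Since $\vartheta>-1$, the first part of Theorem 4.2(d) shows that $\hat u=\Delta(\hat x)/r_N$ is bounded.

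For bounded $u=\Delta/r_N$, the score is $f^\star+r_N(\Phi(u)+o(1))$, where
$$\Phi(u)=u+\vartheta\sqrt{1+u/(2a_d)} .$$
The square root has derivative in $(0,1]$ on $[d\,a_d,\infty)$, so $\Phi$ is strictly increasing there. Part (a) gives $\hat u\ge d\,a_d-o(1)$ and $\Phi(\hat u)\le\Phi(d\,a_d)+o(1)$. Hence $\hat u\to d\,a_d$.

**(c)** Put $g=\mu_N-f$ and $\beta=\|g\|_N=o(c_N)$. For every minimizer,
$$\Delta(\tilde x)\le g(x_l^\star)-g(\tilde x).$$
By Theorem 4.2(d), the right side is $o(1)(\Delta(\tilde x)+r_N)$. Thus $\Delta(\tilde x)=o(r_N)$, and $\tilde x$ has coordinate $|z|\le1$ at some minimizer, in the notation of Appendix B with $M=N$.

Apply (10) to $g/\beta$ at that minimizer, with $\chi=1$ and $\ell=\ell_N$. The last display becomes $r_N|z|^2/2\le C\beta|z|\,r_N/c_N$. Hence $\Delta(\tilde x)\le Cr_N\beta^2/c_N^2$, and Lemma 4.1 gives $\beta^2\lesssim G_N$. ∎

## Appendix D. Proof of Lemma 6.1

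Rescale to unit lengthscale, so that the domain is a fixed cube. Put $Z=nb/v_0$. We use three elementary facts.

*Upper bound.* Suppose all feature vectors lie within distance $e$ of a $J$-dimensional subspace, and put $J'=J+Ze^2$. For $n$ designs, the eigenvalues of $A=b\mathbf K/v_0$ after the $J$th sum to at most $Ze^2$. Hence $\gamma_n\le CJ'\log T$ and $\operatorname{tr}A(I+A)^{-1}\le J'$.

*Increments.* Deleting design $i$ multiplies $\det(I+A)$ by $1-(A(I+A)^{-1})_{ii}$. Delete from an optimal configuration the design with the smallest such diagonal entry. This gives $\gamma_n-\gamma_{n-1}\le J'/n$ when $J'\le n/2$. If also $J'\le\varepsilon\gamma_n$ with $\varepsilon\le1$, then
$$\gamma_{n-1}\ge(1-\varepsilon/n)\gamma_n\ge(1-1/n)^\varepsilon\gamma_n.$$
When this holds for all $n\ge n_0$, we obtain $\Lambda_n/\Lambda_i\le\gamma_n/\gamma_i\le(n/i)^\varepsilon$.

*Lower bound.* Suppose $M\le n$ designs have a kernel matrix with least eigenvalue $\pi_{\min}$. Repeating each $\lfloor n/M\rfloor$ times gives
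$$\gamma_n\ge\frac M2\log\Bigl(1+\frac{Z\pi_{\min}}{2M}\Bigr).$$

**(a)** The functions $x^\beta e^{-|x|^2/2}/\sqrt{\beta!}$, indexed by multi-indices $\beta$, form an orthonormal basis of $\mathcal H$. Truncating at degree $q$ gives $e^2\le(C/q)^q$. With $q=\lceil\log T\rceil$, we get $J'\le C(\log T)^d$.

On a regular grid with $q$ points per axis, the tensor Lagrange polynomials have coefficients at most $(Cq)^{dq}$. Any unit data vector is therefore interpolated by a function of norm at most $q^{Cq}$. It follows that $\pi_{\min}\ge q^{-2Cq}$. Taking $q$ to be a small multiple of $\log T/\log\log T$ gives the stated lower bound on $\gamma_n$. In particular, $J'/\gamma_n\to0$.

**(b)** The spectral density $\hat k$ is radial and proportional to $(2\nu+|\omega|^2)^{-\nu-d/2}$. Choose $R$ with $Z\hat k(R)=1$. Then $R$ is of order $Z^{1/(2\nu+d)}$, with constants depending on $\nu$.

Use the features $e^{\mathrm i\omega\cdot x}\in L^2(\hat k)$. Truncate them to $|\omega|\le R$ and expand them to Taylor degree $CR$. For large $T$, this gives $J\le CR^d$ and $e^2\le e^{-R}+CR^d\hat k(R)$. Thus $J'\le CR^d$, with $C$ independent of $\nu$.

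Next take a grid of spacing $h=2\pi\sqrt d/R$, which has $M\asymp R^d$ points. Parseval's identity on $[-\pi/h,\pi/h]^d$ gives $\pi_{\min}\ge(2\pi/h)^d\hat k(R/2)$. For large $T$ we have $\hat k(R/2)\ge4^\nu\hat k(R)$, so
$$\gamma_n\ge C^{-1}R^d\log(1+4^\nu/C).$$
This proves the bounds on $\gamma_n$. It also gives $J'/\gamma_n\le C/\nu$ for large $\nu$. ∎

## Appendix E. Proofs of Corollaries 6.2 and 6.3

**Corollary 6.2.** Take $s$ so large that $\Lambda_N^{d/s}\le\log T$, and take any $\theta\in(0,\theta^*)$. By Lemma 6.1(a), Theorem 5.1 applies with $\vartheta=1$, and
$$G_N/\Lambda_N^2=O\bigl((\log\log T/\log T)^d\bigr).$$

It remains to evaluate $W_N$. Whether a step is local at a given minimizer is determined before its batch is run. Since $b\to\infty$, the bounded variable $w_n/b$ has conditional mean $1/\max\{v_0,v(x_n)\}+o(1)$. Apply Chebyshev's inequality to the martingale for each of the $m$ local classes and for the nonlocal class. With probability tending to one, the precision of each class equals the sum of its conditional means up to $o(T)$.

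By (8), the nonlocal steps therefore use $o(T)$ replications. By Theorem 4.2(c) and continuity of $v$, the steps local at $x_l^\star$ use $\max\{v_0,v(x_l^\star)\}W_N/m+o(T)$ replications. Summing over $l$ determines $W_N/m$ and gives the formula. ∎

**Corollary 6.3.** Take $s=2d+7/2$. Then $\alpha<2$, so we can fix $\theta$ with $d/(10d+16)<\theta<\theta^*$. For $\nu\ge2d+4$, Lemma 6.1(b) gives $\Lambda_N\le T^\theta$ for large $T$. It also shows that $\underline c$ is at least a positive power of $T$.

For $\eta>0$, put $q=\lceil T^{2\eta/d}\rceil$. Multiply
$$\sum_{i=1}^d\bigl(1+\cos(2\pi qx^{(i)})\bigr)$$
by a fixed smooth cutoff equal to one on $[-1,2]^d$, where $x^{(i)}$ is the $i$th coordinate. Let $f_0$ be the result, scaled to have norm $B$. It has $m=q^d$ minimizers in $\mathcal X$. The space $\mathcal H$ is norm-equivalent to $H^{\nu+d/2}(\mathbb R^d)$. So the random shift of $f_0$ satisfies Assumption 3.1 with $K=C_\nu q^{C_\nu}$, using rescaled bump functions for part (c).

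Consider the event
$$\min_n\Delta(x_n)\ge\tfrac12d\,a_d\,r_N,\qquad\Delta(\tilde x)\le r_N/c_N,\qquad W_N\asymp T. \tag{27}$$
We claim that, for all sufficiently small $\eta$, it has probability at least $1-2\delta$ for all large $T$.

Suppose the claim fails in case (i). Then there are $\eta_j\to0$ and $T_j\to\infty$ at which the probability is below $1-2\delta$, chosen so that $K\log T\le\underline c^{\,1/j}$. Assumption 3.2 holds along this sequence, and $G_N\le2c_N^{1/2}$. This contradicts Theorem 5.1.

In case (ii), suppose the claim fails for smoothness parameters $\nu_j\to\infty$. For each $j$, choose a failing pair $(\eta_j,T_j)$ with $\eta_j$ small and then $T_j$ large. We can ensure that $K\log T\le\underline c^{\,1/j}$, that $\bar c\le T^\theta$, and that Lemma 6.1(b) applies. Assumption 3.2 then holds with $\varepsilon_{T_j}=C/\nu_j\to0$. Theorem 5.1 allows the kernel to vary, so we again have a contradiction. This proves the claim for all $\nu\ge\nu_0$.

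On (27), Lemma 6.1(b) gives
$$\min_n\Delta(x_n)\ge C_\nu^{-1}T^{\eta-\nu/(2\nu+d)},\qquad\Delta(\tilde x)\le CT^{\eta-1/2}.$$
Fix a sufficiently small $\eta<d/(8\nu+4d)$ and set $\eta_\nu=\eta/2$. Some value of $\Xi$ achieves at least the average probability, and it defines the required objective. ∎
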